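# How many points the generalized simplex gradient needs before its error bounds ad infinitum apply

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cut a hypercube in $\mathbb R^n$ into $m^n$ congruent cells and take an arbitrary sample point in each. Hare, Jarry-Bolduc and Planiden bounded the error of the resulting generalized simplex gradient in the limit $m\to\infty$. We determine how far such bounds extend to finite $m$. Let $n\ge2$ and $m\ge3$, let the reference point be a vertex, and let $\Delta$ be the diameter of the cube. Over all choices of points and all functions with $L$-Lipschitz gradient, the worst error is within absolute constant factors of
$$L\Delta\,(1+\sqrt n/m)^{5/2}\,e^{nI_m/2},$$
where $I_m\sim 3/(2m^2)$ is explicit. The best bound valid for every $m\ge3$ therefore has order $n^{5/4}(1.1037\ldots)^nL\Delta$. We also find the exact order when the reference point is the centre. For any partition of a cube or a centred ball into $N\ge12n$ convex cells of equal volume, a worst-case error polynomial in $n$ requires $N\ge n^{(1/2-o(1))n}$. Finally, on the right-endpoint polar grid with a fixed number of subdivisions per coordinate, the error is exponential in $n$ even for $\|x\|^2/2$.

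## 1 Introduction

Derivative-free optimization methods often replace a gradient by the slope of a linear model fitted to function values [Kel99, CSV08]. When the fit is by least squares, this slope is the *generalized simplex gradient* (GSG) [Reg15]. Its classical error bound contains the square root of the number of points and the norm of a pseudoinverse [Reg15, HJP20]. The way such bounds depend on the dimension carries over to the complexity of algorithms [BCCS19, CS25]; see [BCS26] for a recent account.

The classical bound seems to get worse as points are added. This led to a study of the GSG as the points fill a fixed region, first in $\mathbb R$ [BHJ21] and then in $\mathbb R^n$ [HJP21]. In the latter paper, Hare, Jarry-Bolduc and Planiden cut a hyperrectangle into cells and allow an arbitrary sample point in each cell. For a hypercube with the reference point at a vertex, they bound the error of the limit by $(n+\frac12)L\Delta$, where $L$ is the Lipschitz constant of the gradient and $\Delta$ is the sampling radius. In their experiment in $\mathbb R^2$, this *error bound ad infinitum* already holds with 16 points. One might hope to remove the limit and obtain a similar bound for all of their sample sets.

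We show that this is impossible, and we find the bound that does hold. For $m\ge3$ subdivisions per axis, we compute the worst-case error up to absolute constants, simultaneously in $n$ and $m$. For fixed $m$ it is exponential in $n$. It is bounded by a constant times $L\Delta$ exactly when $m$ is at least of order $\sqrt n$. The bound of [HJP21] becomes valid for all choices of points at $m\sim\sqrt{3n/(4\log n)}$. Moving the reference point to the centre does not help: a dimension-free bound then requires $m$ of order $n$.

These are worst-case statements in high dimension, and they are consistent with the limit theorems of [HJP21] for hyperrectangles. Their cause is that, when $m$ is much smaller than $\sqrt n$, one hyperplane meets almost every cell.

Bárány and Frankl [BF20] counted the cells that a hyperplane can meet when $n$ is fixed and $m\to\infty$. The largest fraction is then of order $\sqrt n/m$. We work mainly in the opposite regime, and we must also turn near-degeneracy of the sample set into an actual error for a smooth function. Our eigenvalue estimate is a lower Marcinkiewicz–Zygmund inequality for linear functions. Sufficient conditions for such inequalities on the sphere, with one point per cell, appear in [FHJU23], and [Bar26] studies the number of points needed when they may be chosen favourably. We know of no earlier matching bounds for the GSG over arbitrary points in the cells.

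Section 2 sets up the problem. Section 3 estimates the conditioning of the sample set, and Section 4 determines the worst-case error over a hypercube. Section 5 treats general convex cells and the polar grid of [HJP21]. Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $B_n(x^0;r)$ for a closed ball. We set $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. A convex body is a compact convex set with nonempty interior. References to [HJP21] use the numbering of its April 2021 arXiv version.

### 2.2 Definitions and minor results

**Definition 2.1 (GSG).** Let $S\in\mathbb R^{n\times N}$ have columns $x^1,\dots,x^N$. The GSG of $f$ at the reference point $x^0$ is
$$\nabla_sf(x^0;S)=(S^\dagger)^\top\big[f(x^0+x^j)-f(x^0)\big]_{j=1}^N .$$

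We translate so that $x^0=0$, and we subtract a constant so that $f(0)=0$. Let $\mathbb E$ denote the average over the columns $x$ of $S$. Set $M=\mathbb E[xx^\top]$, and let $\lambda$ be its smallest eigenvalue. If $S$ has full row rank, the GSG is
$$g=M^{-1}\mathbb E[xf(x)],$$
the unique minimizer of $\mathbb E(f(x)-g^\top x)^2$. In particular, it is exact for linear functions.

**Lemma 2.2.** *If $S$ has full row rank, then every real function $\varphi$ on its columns satisfies*
$$\|M^{-1}\mathbb E[x\varphi]\|\le\lambda^{-1/2}(\mathbb E\varphi^2)^{1/2}.$$

*Proof.* Let $y=M^{-1}\mathbb E[x\varphi]$. Then $y^\top x$ is the orthogonal projection of $\varphi$ onto the linear functions, so $\lambda\|y\|^2\le\mathbb E(y^\top x)^2\le\mathbb E\varphi^2$. ∎

**Definition 2.3 (Worst-case error).** Cut a hypercube $Q\subset\mathbb R^n$ into $m^n$ congruent closed cells. A *tagged sample set* consists of one point from each cell. Let $\Delta=\max_{y\in Q}\|y-x^0\|$. When $x^0$ is a vertex of $Q$, define
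$$W(n,m)=\sup\frac{\|\nabla_sf(x^0;S)-\nabla f(x^0)\|}{L\Delta}.$$
The supremum is over all tagged sample sets, all $L>0$, and all $f$ that are $\mathcal C^2$ near $Q$ with $\nabla f$ $L$-Lipschitz on $Q$. When $x^0$ is the centre of $Q$, the same supremum is denoted by $W^\circ(n,m)$.

These are the sample sets of [HJP21, Section 3.2]. For $m=2$ every cell contains the centre, so $S$ can have rank one. We therefore assume $n\ge2$ and $m\ge3$.

Both suprema are invariant under scaling, so we give the cells side length 1. The columns of $S$ are then
$$x=\mu+z+d(z),\qquad z\in\Big\{-\tfrac{m-1}2,-\tfrac{m-3}2,\dots,\tfrac{m-1}2\Big\}^n,\qquad |d_i(z)|\le\tfrac12,$$
where $\mu$ is the centre of $Q$. Under $\mathbb E$, the coordinates $z_i$ are independent and uniform. Their variance $s^2=(m^2-1)/12$ lies in $[m^2/14,\,m^2/12]$.

We use four standard results; see [Fel71] for the first and [AGM15] for the last two. Here $G$ is a standard Gaussian vector in $\mathbb R^n$.

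- **Berry–Esseen theorem.** Let $\omega_i$ be i.i.d. with mean 0, variance 1 and $|\omega_i|\le K$. The probability that $n^{-1/2}\sum_{i\le n}\omega_i$ lies in a given interval is within $CK/\sqrt n$ of the standard Gaussian measure of that interval.
- **Poincaré inequality.** If $U$ is uniform on a cube of side $m$ and $r$ is $\mathcal C^1$, then $\operatorname{Var}r(U)\le(m/\pi)^2\,\mathbb E\|\nabla r(U)\|^2$.
- **Urysohn's inequality.** If a convex body $K$ has at least the volume of a ball of radius $\varepsilon$, then $\mathbb E\max_{x\in K}G^\top x\ge\varepsilon\,\mathbb E\|G\|\ge\varepsilon\sqrt n/2$.
- **Gaussian concentration.** If $h$ is 1-Lipschitz, then $\mathbb P(|h(G)-\mathbb Eh(G)|>t)\le2e^{-t^2/2}$.

## 3 The GSG over a finite grid on a hypercube

In this section we find how small $\lambda$ can be for a tagged sample set. Define
$$\Lambda(t)=\log\mathbb Ee^{tz_1}=\log\frac{\sinh(mt/2)}{m\sinh(t/2)},\qquad I_m=\max_{t}\Big(\frac t2-\Lambda(t)\Big),$$
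$$\theta=\frac{\sqrt n}{m},\qquad \Psi=(1+\theta)^{3/2}e^{nI_m/2}.$$
Since $\Lambda(t)$ increases with $m$, the sequence $I_m$ is nonincreasing.

### 3.1 Preliminaries: a change of measure

On $[0,\infty)$, the derivative $\Lambda'$ increases from 0 towards $(m-1)/2\ge1$. The maximum defining $I_m$ is therefore attained at the unique $\tau>0$ with $\Lambda'(\tau)=1/2$. Let $\sigma^2=\Lambda''(\tau)$.

**Lemma 3.1.** *We have $\sigma\asymp m$ and $\tau\asymp I_m\asymp m^{-2}$. Moreover, $m^2I_m\to3/2$ as $m\to\infty$.*

*Proof.* For $t\ge0$, $\Lambda''(t)$ is the variance of the law with density $e^{tz_1-\Lambda(t)}$ relative to the uniform law. This density lies between $e^{-tm}$ and $e^{tm}$, so
$$e^{-tm}s^2\le\Lambda''(t)\le e^{tm}s^2 .$$
For $m\ge20$ we get $\Lambda'(1/m)\ge m/(14e)>1/2$, and hence $\tau\le1/m$. Only finitely many $m$ remain, so $\tau m\le C$ for all $m\ge3$. Thus $\Lambda''\asymp m^2$ on $[0,\tau]$. The first claim now follows from
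$$\int_0^\tau\Lambda''(t)\,dt=\frac12,\qquad \int_0^\tau t\Lambda''(t)\,dt=I_m .$$
Since $\tau m\to0$, we have $\Lambda''/s^2\to1$ uniformly on $[0,\tau]$. The same identities then give $I_m\sim1/(8s^2)$. ∎

**Example 3.2.** For $m=3$, the equation $\Lambda'(\tau)=1/2$ gives $e^\tau=(1+\sqrt{13})/2$. Hence $e^{I_3/2}=1.1037\ldots$

For $a\in\mathbb R^n$ with nonnegative entries, let
$$F(a)=\mathbb E\Big(\sum_ia_i\big(z_i-\tfrac12\big)\Big)_+^2,\qquad a^*=\mathbf 1/\sqrt n .$$
The next lemma shows that the diagonal is the worst direction, up to a constant. Its first part uses the exponential tilting of Cramér and of Bahadur and Ranga Rao [BR60], with estimates uniform in $m$. The covariance bound in its second part is of the type introduced by Newman [New80].

**Lemma 3.3.** *We have $F(a^*)\asymp m^2/\Psi^2$. Moreover, $F(a)\ge cF(a^*)$ for every unit vector $a\ge0$.*

*Proof.* Let $\tilde{\mathbb E}$ and $\tilde{\mathbb P}$ refer to independent $z_i$, each with density $e^{\tau z_i-\Lambda(\tau)}$ relative to the uniform law. The variables $\omega_i=(z_i-\frac12)/\sigma$ then have mean 0 and variance 1, and $|\omega_i|\le C$. Put
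$$X=a^\top\omega,\qquad Y=(a^*)^\top\omega,\qquad\kappa=\tau\sigma\sqrt n\asymp\theta .$$
Changing the measure gives
$$F(a)=\sigma^2e^{-nI_m}\,\tilde{\mathbb E}\big[X_+^2e^{-\kappa Y}\big].\tag{1}$$
For every unit vector $a$ we have $\tilde{\mathbb E}X=0$, $\tilde{\mathbb E}X^2=1$ and $\tilde{\mathbb E}X^4\le C$. By Hölder's inequality, there is an absolute constant $c_0>0$ such that
$$\tilde{\mathbb E}X_+=\tilde{\mathbb E}X_-\ge c_0 .\tag{2}$$
This applies to $Y$ as well.

*The diagonal direction.* We must show that $J=\tilde{\mathbb E}[Y_+^2e^{-\kappa Y}]\asymp(1+\kappa)^{-3}$. Since $\kappa\le C\sqrt n$, the Berry–Esseen error for $Y$ is at most $C_1/\kappa$, with $C_1$ absolute. Each interval $(j/\kappa,(j+1)/\kappa]$ thus has probability at most $C/\kappa$, and
$$J\le C\kappa^{-3}\sum_{j\ge0}(j+1)^2e^{-j}.$$
Also $J\le1$, so the upper bound follows.

For the lower bound, fix $b>1$ with $(b-1)/\sqrt{2\pi e}\ge C_1+1$. If $\kappa\ge b$, then $\tilde{\mathbb P}(1/\kappa<Y\le b/\kappa)\ge1/\kappa$, so $J\ge e^{-b}\kappa^{-3}$. If $\kappa<b$, put $R=2/c_0$. By (2),
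$$\tilde{\mathbb E}[Y_+1_{Y\le R}]\ge c_0-1/R=c_0/2,$$
so $J\ge e^{-bR}c_0^2/4$.

*Other directions.* Let $\rho=\|a\|_1/\sqrt n$. The function $F$ is convex, homogeneous of degree 2, and invariant under permutations of the coordinates. Averaging $a$ over all permutations gives $F(a)\ge\rho^2F(a^*)$. This settles the case $\rho\ge c_0^2/2$.

Suppose that $\rho<c_0^2/2$. Expand $X_+$ and $Y_-$ into martingale differences $D_i$ and $D_i'$ by revealing $\omega_1,\dots,\omega_n$ in order. Given the past, $D_i$ is a centred $a_i$-Lipschitz function of $\omega_i$, so $\tilde{\mathbb E}D_i^2\le a_i^2$. Likewise, $\tilde{\mathbb E}(D_i')^2\le1/n$. Therefore
$$|\operatorname{Cov}(X_+,Y_-)|=\Big|\sum_i\tilde{\mathbb E}[D_iD_i']\Big|\le\rho .$$
With (2), this gives $\tilde{\mathbb E}[X_+Y_-]\ge c_0^2/2$. The Cauchy–Schwarz inequality yields $\tilde{\mathbb E}[X_+^21_{Y<0}]\ge c_0^4/4$. By (1) and $J\le1$, we obtain $F(a)\ge(c_0^4/4)F(a^*)$. ∎

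### 3.2 Arbitrary points in the cells

**Proposition 3.4.** *For every reference point and every tagged sample set, $S$ has full row rank and $\lambda^{-1/2}\le C\Psi/m$.*

*Proof.* Let $u$ be a unit vector and let $\phi(t)=(|t|-\|u\|_1/2)_+^2$. Since $|u^\top d|\le\|u\|_1/2$, we have $(u^\top x)^2\ge\phi(u^\top\mu+u^\top z)$. The function $\phi$ is even and convex, and $u^\top z$ is symmetric. Hence
$$u^\top Mu\ge\tfrac12\mathbb E\big[\phi(u^\top z+u^\top\mu)+\phi(u^\top z-u^\top\mu)\big]\ge\mathbb E\phi(u^\top z)=2F(|u_1|,\dots,|u_n|).$$
Now apply Lemma 3.3. ∎

**Example 3.5 (The flattened sample set).** If the reference point is the centre, let $p=n$ and $u=\mathbf 1$. If it is the vertex of $Q=[0,m]^n$ at the origin, let $p=2\lfloor n/2\rfloor$. In that case let $u$ have $p/2$ entries $1$, then $p/2$ entries $-1$, and a final $0$ when $n$ is odd. In both cases $u^\top\mu=0$. Write
$$T=u^\top z,\qquad H=u^\top x=T+u^\top d .$$
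Move each point as close as possible to the hyperplane $H=0$ by taking
$$d(z)=-\operatorname{clip}(T/p)\,u,\tag{3}$$
where clip is the projection onto $[-\frac12,\frac12]$. Then $H=\operatorname{sign}(T)(|T|-p/2)_+$.

Replacing $n$ by $p$ changes $\Psi$ by a bounded factor. Lemma 3.3 in dimension $p$ therefore gives
$$t^2:=\mathbb E(|T|-p/2)_+^2\asymp pm^2/\Psi^2 .\tag{4}$$
Thus $\lambda\le t^2/p\le Cm^2/\Psi^2$, and Proposition 3.4 is sharp.

## 4 Worst-case error of the GSG over a hypercube

A small eigenvalue does not by itself produce a large error. To obtain one, we lift the points of the flattened set slightly off the hyperplane, in a pattern correlated with $f$. We keep the notation $p,u,T,H,t$ of Example 3.5 and begin with two lemmas.

**Lemma 4.1.** *Let $r$ be $\mathcal C^1$ on $Q$, with mean zero over $Q$ and $\|\nabla r\|\le K$. Every tagged sample set satisfies $(\mathbb Er(x)^2)^{1/2}\le Km(1+\theta)$.*

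*Proof.* Let $U$ be uniform on $Q$, and let $x$ be the sample point of its cell. Then $|r(x)-r(U)|\le K\sqrt n$. The Poincaré inequality gives $(\mathbb Er(U)^2)^{1/2}\le Km/\pi$. ∎

**Lemma 4.2.** *Suppose that $p\ge400m^2$. Let $A=\{z:0<|T|\le p/8\}$ and $Z=\sum_{i\le p}z_i^2$. Then $t\le p/8$ and $\mathbb E[Z1_A]\ge\frac25ps^2$.*

*Proof.* First, $t^2\le\mathbb ET^2=ps^2\le p^2/64$. Conditioning on $z_2,\dots,z_n$ shows that $\mathbb P(T=0)\le1/m$. Chebyshev's inequality gives $\mathbb P(|T|>p/8)\le64s^2/p\le1/6$. So $\mathbb P(A)\ge1/2$. Since $\operatorname{Var}Z\le ps^2m^2/4$,
$$\mathbb E[Z1_A]\ge\tfrac12ps^2-\tfrac12\sqrt p\,sm\ge\tfrac25ps^2 .$$
The last step uses $m\le\sqrt{14}\,s$ and $\sqrt p\ge60$. ∎

### 4.1 The reference point at a vertex

**Theorem 4.3.** *For all $n\ge2$ and $m\ge3$,*
$$W(n,m)\asymp\Big(1+\frac{\sqrt n}{m}\Big)^{5/2}e^{nI_m/2}.$$
*The lower bound is attained by a quadratic function.*

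*Proof.* Here $Q=[0,m]^n$ and $\Delta=m\sqrt n$. The claim is that $W\asymp(1+\theta)\Psi$.

*Upper bound.* After subtracting a linear function, we may assume that $\nabla f(0)=0$. The mean $\bar f$ of $f$ over $Q$ then satisfies $|\bar f|\le L\Delta^2/2$. Put
$$h=\frac{2\bar f}{nm}\mathbf 1,\qquad r(y)=f(y)-h^\top y .$$
Then $\|h\|\le L\Delta$, the function $r$ has mean zero over $Q$, and $\|\nabla r\|\le2L\Delta$. Since $g=h+M^{-1}\mathbb E[xr]$, Lemmas 2.2 and 4.1 and Proposition 3.4 give
$$\|g\|\le L\Delta+C\frac\Psi m\cdot2L\Delta\, m(1+\theta)\le CL\Delta(1+\theta)\Psi .$$

*Lower bound: reduction by symmetry.* Take
$$f(y)=\frac12\sum_{i\le p}u_i\Big(y_i-\frac m2\Big)^2 .$$
Then $L=1$, $f(0)=0$ and $\nabla f(0)=-\frac m2u$. At a sample point, $f(x)=q(z+d)$, where $q(y)=\frac12\sum_iu_iy_i^2$.

Consider the permutations $P$ of the first $p$ coordinates that preserve or exchange the two halves. For each of them, $Pu=\chi u$ and $f(Py)=\chi f(y)$ with a common sign $\chi=\pm1$. All our choices of $d$ will satisfy $d(Pz)=Pd(z)$, so that the sample set is invariant under $P$. Uniqueness of the least-squares solution gives $Pg=\chi g$ for all these $P$. Hence $g$ is a multiple of $u$, and the normal equations give
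$$g=\gamma u,\qquad\gamma=\frac{\mathbb E[Hf]}{\mathbb EH^2}.\tag{5}$$

*The case $p<400m^2$.* Take $d=0$. Then $H$ is odd in $z$ and $f$ is even in $z$, so $g=0$. The error is $m\sqrt p/2\ge c\Delta$. This suffices, because $(1+\theta)\Psi\le C$ by Lemma 3.1.

*The case $p\ge400m^2$.* Outside $A$, define $d$ by (3). Let $\eta=\operatorname{sign}(T)1_A$, $V=\sum_{i\le p}z_i$ and $\alpha=1/(4m)$. On $A$, set
$$d_i=u_i(\alpha\eta z_i+b),\qquad b=\frac{t\eta-T-\alpha\eta V}{p}.$$
Each of the three terms of $b$ has absolute value at most $1/8$, and $|\alpha z_i|\le1/8$. Thus $|d_i|\le1/2$, and every point lies in its cell. Under $P$, the quantities $T$, $\eta$ and $b$ are multiplied by $\chi$, so $d(Pz)=Pd(z)$.

On $A$ we have $H=T+\alpha\eta V+pb=t\eta$. Together with (4), this gives $\mathbb EH^2\le2t^2$.

The complement of $A$ is invariant under $z\mapsto-z$. On it, $d$ and $H$ are odd and $f$ is even, so it contributes nothing to $\mathbb E[Hf]$. On $A$, expanding the squares and using $\sum_iu_i=0$ gives
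$$f(x)=(1+\alpha^2)q(z)+\alpha\eta Z+b(V+\alpha\eta T).$$
We have $\mathbb E[\eta q(z)]=0$, because $\eta$ is odd. Also $|b|\le3/8$, and both $\mathbb E|V|$ and $\mathbb E|T|$ are at most $s\sqrt p$. By Lemma 4.2,
$$\mathbb E[\eta f]\ge\frac{ps^2}{10m}-\frac34s\sqrt p\ge\frac{ps^2}{20m}\ge\frac{pm}{280}.$$
Since $\mathbb E[Hf]=t\,\mathbb E[\eta f]$, equation (5) gives $\gamma\ge pm/(560t)$. The vectors $g$ and $\nabla f(0)$ point in opposite directions. By (4),
$$\|g-\nabla f(0)\|\ge\gamma\sqrt p\ge cn\Psi=c\Delta\theta\Psi .$$
As $\theta\ge1$ in this case, the proof is complete. ∎

Because $S$ always has full row rank, the GSG depends continuously on the points. The theorem is therefore unchanged if the points must be interior to their cells.

**Corollary 4.4.** *Let the reference point be a vertex.*

1. *The best bound independent of the number of points is $\sup_{m\ge3}W(n,m)\asymp n^{5/4}e^{nI_3/2}$.*
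2. *Along any sequence of pairs $(n,m)$, the quantity $W(n,m)$ is bounded if and only if $\sqrt n/m$ is bounded.*
3. *Fix $\epsilon\in(0,1)$, let $m_*=\sqrt{3n/(4\log n)}$, and let $n$ be sufficiently large. The bound $(n+\frac12)L\Delta$ of [HJP21, Theorem 4.4] holds for every tagged sample set if $m\ge(1+\epsilon)m_*$. It fails for some tagged sample set and some quadratic if $3\le m\le(1-\epsilon)m_*$.*

*Proof.* The first claim follows because $I_m$ is nonincreasing. The second follows from $nI_m\asymp\theta^2$. For the third, let $m\sim\beta m_*$ with $\beta>0$ fixed. Then $\theta^2=O(\log n)$ and $nI_m/2\sim\beta^{-2}\log n$, so $W=n^{\beta^{-2}+o(1)}$. The right-hand side in Theorem 4.3 is nonincreasing in $m$, which covers the remaining values. ∎

**Remark 4.5 (Adding points can do harm).** Every tagged sample set contains $n$ points whose simplex gradient has error at most $3n^{3/2}L\Delta$.

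To see this, make the usual choice of $n$ columns with the largest absolute determinant, and let $e$ be the error of their simplex gradient. Taylor's theorem gives $|e^\top x|\le L\Delta^2/2$ on those columns. By Cramer's rule, every other column is a combination of them with coefficients in $[-1,1]$. So $|e^\top x|\le nL\Delta^2/2$ on all columns. Two suitable opposite corner cells contain sample points $x,x'$ with
$$e^\top(x-x')\ge(m-2)\|e\|_1\ge m\|e\|/3,$$
and the bound follows.

For fixed $m$, adding the remaining points can therefore raise the error from polynomial to exponential in $n$.

### 4.2 The reference point at the centre

A central reference point improves the order in $\Delta$ of the bound ad infinitum [HJP21, Section 5]. On a finite grid, it makes the error more sensitive to the choice of points.

**Theorem 4.6.** *For all $n\ge2$ and $m\ge3$,*
$$W^\circ(n,m)\asymp1+\frac nm\Big(1+\frac{\sqrt n}m\Big)^{1/2}e^{nI_m/2}.$$

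*Proof.* Here $\mu=0$ and $\Delta=m\sqrt n/2$. The claimed order is $\sqrt n\,\Psi$ for $\theta\ge1$, and it is $1+n/m$ for $\theta\le20$.

*Upper bound.* Assume that $\nabla f(0)=0$, and let $\bar f$ be the mean of $f$ over $Q$. Then
$$g=\bar f\,M^{-1}\mathbb Ex+M^{-1}\mathbb E[x(f-\bar f)].$$
As before, $|\bar f|\le L\Delta^2/2$, and the second term has norm at most $CL\Delta(1+\theta)\Psi$. Lemma 2.2 and $\|\mathbb Ex\|\le\sqrt n/2$ give
$$\|M^{-1}\mathbb Ex\|\le\min\{\lambda^{-1/2},\sqrt n/(2\lambda)\}.$$
By Proposition 3.4,
$$\frac{\|g\|}{L\Delta}\le C\min\Big\{\sqrt n\,\Psi,\ \frac nm\Psi^2\Big\}+C(1+\theta)\Psi .$$
This has the required order in both ranges.

*Lower bound.* Take $f(y)=\|y\|^2/2$, and let $d(z)$ be a multiple of $u=\mathbf 1$ that depends only on $T$. Invariance under all coordinate permutations gives (5) again. We also have
$$\|x\|^2=Z+(H^2-T^2)/n .$$

If $\theta\ge20$, use (3) outside $A$ and set $d=\frac{t-T}n\mathbf 1$ on $A$. This is admissible by Lemma 4.2. On $A$ we have $H=t$, and the complement of $A$ contributes nothing to $\mathbb E[Hf]$. Thus
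$$\mathbb EH^2\le2t^2,\qquad\mathbb E[Hf]\ge\tfrac t2\big(\tfrac25ns^2-s^2\big)\ge\tfrac16tns^2 .$$
By (4), $\|g\|\ge cnm\Psi\ge c\Delta\sqrt n\,\Psi$.

If $\theta<20$, take the right endpoints $d=\frac12\mathbf 1$. Then $H=T+n/2$, so
$$\mathbb E[Hf]\ge n^2s^2/4,\qquad\mathbb EH^2=ns^2+n^2/4\le Cns^2 .$$
Hence $\|g\|\ge cn^{3/2}\ge c\Delta n/m$.

It remains to show that $W^\circ\ge c$. Take $d=0$ and $f(y)=y_1\|y\|^2$, for which $L=6\Delta$ is admissible and $\nabla f(0)=0$. Then $M=s^2\operatorname{Id}$, and
$$g_1=\mathbb E\big[z_1^2\|z\|^2\big]/s^2\ge ns^2\ge c\Delta^2 .\qquad∎$$

For $3\le m\le n$, the two theorems give $W^\circ/W\asymp\min\{m,n/m\}$.

## 5 The GSG over other partitions

### 5.1 Convex cells of equal volume

We now show that exponential errors are not peculiar to the uniform grid. The first lemma is the planar case of Milman's argument for Dvoretzky's theorem [AGM15], applied to many bodies at once.

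**Lemma 5.1.** *Let $K_1,\dots,K_N\subseteq B_n(0;1)$ be convex bodies, each with at least the volume of a ball of radius $\varepsilon$. Put $\beta=128e^{-n\varepsilon^2/200}$. There are $u,v\in B_n(0;1)$ such that, for all but at most $\beta N$ indices $j$, the image of $K_j$ under $y\mapsto(u^\top y,v^\top y)$ contains $B_2(0;\varepsilon/12)$.*

*Proof.* Let $\Gamma$ be a $2\times n$ standard Gaussian matrix, and let $h_j(a)=\max_{y\in K_j}a^\top\Gamma y$ for unit vectors $a\in\mathbb R^2$. The mean $w_j$ of $h_j(a)$ does not depend on $a$. Urysohn's inequality gives $w_j\ge\varepsilon\sqrt n/2$.

Fix 16 equally spaced unit vectors. Every unit vector is within distance $1/5$ of one of them. By Gaussian concentration, $|h_j(a)-w_j|\le w_j/5$ at all 16 vectors, except with probability at most $32e^{-n\varepsilon^2/200}$.

When these inequalities hold, let $R=\max_ah_j(a)$. The function $h_j$ is $R$-Lipschitz, so $R\le6w_j/5+R/5$, that is, $R\le3w_j/2$. It follows that
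$$\min_ah_j(a)\ge4w_j/5-R/5\ge w_j/2 .$$
Thus $\Gamma K_j\supseteq B_2(0;\varepsilon\sqrt n/4)$.

By Markov's inequality, with probability at least $1/2$ this inclusion fails for at most $\beta N$ indices and the squared entries of $\Gamma$ sum to at most $8n$. Let $u^\top$ and $v^\top$ be the rows of $\Gamma/\sqrt{8n}$ for such a $\Gamma$. ∎

**Theorem 5.2.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$ and $N\ge12n$. Let $K_1,\dots,K_N\subseteq B_n(x^0;\Delta)$ be convex bodies, each with at least the volume of a ball of radius $\varepsilon\Delta$, and suppose that $n\varepsilon^2\ge C_0\log n$. Then there are points $x^0+x^j\in K_j$ for which $S$ has full row rank, and a convex quadratic $f$ with 1-Lipschitz gradient, such that*
$$\|\nabla_sf(x^0;S)-\nabla f(x^0)\|\ge\Delta\,e^{n\varepsilon^2/500}.$$

*Proof.* Assume that $x^0=0$ and $\Delta=1$. Take $u,v,\beta$ from Lemma 5.1, and call $j$ *good* if the inclusion in that lemma holds. Put
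$$w=\varepsilon/24,\qquad\delta=32\sqrt\beta/w^2,\qquad f(y)=\tfrac12(v^\top y)^2 .$$
For large $C_0$ we have $\varepsilon^2\ge1/n$, $\beta\le1/2$ and $\delta\le1$.

*Placing the points on a parabola.* For good $j$, choose points $P_j^+,P_j^-,P_j\in K_j$ with images $(0,2w)$, $(0,-2w)$ and $(2w,0)$. Set
$$y_0^j=\tfrac12(P_j^++P_j^-),\qquad y_1^j=\tfrac14(P_j^+-P_j^-),\qquad y_2^j=\tfrac12(P_j-y_0^j).$$
For $\xi_j\in[-1,1]$, define
$$x^j=y_0^j+\xi_jy_1^j+\delta\xi_j^2y_2^j .$$
This is the midpoint of a point of $[P_j^-,P_j^+]$ and a point of $[y_0^j,P_j]$, so it lies in $K_j$. Its image is $(\delta w\xi_j^2,w\xi_j)$. For the other indices, choose $x^j\in K_j$ arbitrarily.

Let $h=wu/(2\delta)$. Then $f(x^j)=h^\top x^j$ for good $j$, and $|f(x^j)-h^\top x^j|\le1/\delta$ otherwise. Therefore
$$E:=\Big(\sum_j\big(f(x^j)-h^\top x^j\big)^2\Big)^{1/2}\le\frac{\sqrt{\beta N}}\delta=\frac{w^2\sqrt N}{32}.$$

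*Choosing the $\xi_j$.* We use a fact familiar from discrepancy theory. If a cube $[-1,1]^k$ is cut by $n$ homogeneous linear equations, then a vertex of the resulting polytope has at most $n$ coordinates outside $\{-1,1\}$.

Let $\eta$, indexed by the good $j$, be such a vertex for the equations $\sum_j\eta_jy_0^j=0$, and extend it by zero. After changing its sign if necessary, the set $\mathcal J=\{j:\eta_j=1\}$ has at least $N/4-n/2$ elements.

Let $\xi$, indexed by $\mathcal J$, be such a vertex for the equations $\sum_j\xi_jy_1^j=0$, and extend it by zero. Then
$$D:=\sum_j\xi_j^2\ge N/4-3n/2\ge N/8 .$$
Since $\|y_2^j\|\le1$,
$$\Big\|\sum_j\eta_jx^j\Big\|\le\delta D,\qquad\sum_j\eta_jf(x^j)=\frac{w^2D}2 .$$

*Estimating the GSG.* For any sample points, the residual of the least-squares solution $g$ is no larger than the residual $E$ of $h$. Since $\|\eta\|\le\sqrt N$,
$$\|g\|\,\Big\|\sum_j\eta_jx^j\Big\|\ge\sum_j\eta_j\,g^\top x^j\ge\sum_j\eta_jf(x^j)-\sqrt N\,E .$$
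For our points, the right-hand side is at least $w^2D/4$.

The right-hand side and $\sum_j\eta_jx^j$ depend continuously on the points. Tuples of full row rank are dense in $K_1\times\dots\times K_N$. After a small perturbation, $S$ therefore has full row rank and
$$\|g\|\ge\frac{w^2}{8\delta}\ge c\varepsilon^4e^{n\varepsilon^2/400}\ge e^{n\varepsilon^2/500},$$
where the last step holds for large $C_0$. Finally, $\nabla f(0)=0$. ∎

**Corollary 5.3.** *Let $\Omega\subseteq B_n(x^0;\Delta)$ have the volume of a ball of radius $\nu\Delta$. Partition it into $N\ge12n$ convex bodies of equal volume, and let $k\ge1$. Suppose that the GSG has error at most $n^kL\Delta$ for every quadratic and every choice of one point per cell with full row rank. Then*
$$N\ge\Big(\frac{c\,\nu^2n}{k\log n}\Big)^{n/2}.$$

*Proof.* Take $\varepsilon=\nu N^{-1/n}$. By Theorem 5.2, either $n\varepsilon^2<C_0\log n$ or $n\varepsilon^2\le500k\log n$. ∎

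For a centred ball, $\nu=1$. For a hypercube containing $x^0$, with $\Delta$ as in Definition 2.3, we have $\nu\ge(2\pi e)^{-1/2}$. By Theorems 4.3 and 4.6, the uniform grid achieves polynomial error with $m$ of order $\sqrt{n/\log n}$. So, with the reference point at a vertex or at the centre, no equal-volume convex partition of the cube into at least $12n$ cells improves on this value of $N^{1/n}$ by more than a factor depending on $k$.

### 5.2 The polar grid on a ball

For the ball $B_n(0;r)$, [HJP21, Section 5] uses a polar grid whose cells have unequal volumes. Here the right endpoints already produce an exponential error.

Let $n\ge3$, and give each spherical coordinate $m\ge3$ subdivisions. The columns of the matrix $S_R$ of [HJP21] have coordinates
$$x_k=\rho\sin\phi_1\cdots\sin\phi_{k-1}\cos\phi_k\qquad(k\le n-2),$$
$$(x_{n-1},x_n)=\rho\sin\phi_1\cdots\sin\phi_{n-2}\,(\cos\psi,\sin\psi).$$
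The numbers $m\rho/r$, $m\phi_k/\pi$ and $m\psi/(2\pi)$ range independently over $\{1,\dots,m\}$. As in [HJP21], repeated columns are retained.

**Proposition 5.4.** *Let $f(y)=\|y\|^2/2$ and $q_m=\frac2m\cot\frac\pi{2m}$. The last two components of $\nabla_sf(0;S_R)$ vanish, and*
$$[\nabla_sf(0;S_R)]_k=-\frac{3(m+1)}{2(2m+1)}\cdot\frac rm\,q_m^{\,k-1}\qquad(1\le k\le n-2).$$
*In particular, the error is at least $3rq_m^{\,n-3}/(4m)$, where $q_m$ increases from $2/\sqrt3$ to $4/\pi$.*

*Proof.* Summing geometric series gives, for each angle $\phi=\phi_k$,
$$\mathbb E\cos\phi=-\frac1m,\qquad\mathbb E\sin\phi=\frac{q_m}2,\qquad\mathbb Ee^{2i\phi}=0 .$$
It also gives $\mathbb Ee^{i\psi}=\mathbb Ee^{2i\psi}=0$. Hence $M$ is diagonal and invertible, and $\mathbb E[x_{n-1}f]=\mathbb E[x_nf]=0$. For $k\le n-2$,
$$M_{kk}=2^{-k}\,\mathbb E\rho^2,\qquad\mathbb E[x_kf]=-\frac{\mathbb E\rho^3}{2m}\Big(\frac{q_m}2\Big)^{k-1}.$$
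Divide, and use $\mathbb E\rho^3/\mathbb E\rho^2=3r(m+1)/(2(2m+1))$. The statement about $q_m$ holds because $t\cot t$ decreases on $(0,\pi/2)$. ∎

**Example 5.5.** For this function, the bound ad infinitum in [HJP21, Theorem 5.10] is zero, and the error does tend to zero as $m\to\infty$. Yet with $n=100$ and $m=1000$, the error exceeds $10^7r$.

**Remark 5.6.** The limit formula in [HJP21, Theorem 5.6] needs a correction for non-quadratic functions. For $f(y)=y_1^3$ and $n\ge3$, the first component of the GSG over $S_R$ is
$$\frac{\mathbb E\rho^4\;\mathbb E\cos^4\phi_1}{\mathbb E\rho^2\;\mathbb E\cos^2\phi_1}\longrightarrow\frac{9r^2}{20},$$
whereas that formula gives $3r^2/(n+4)$. The identity $S_RJ=KS_R$, used there to insert the Jacobian, does not hold in general. The limiting measure of the polar grid is uniform in the spherical coordinates rather than in volume.

## 6 Conclusion and future research directions

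For a hypercube with $m\ge3$ subdivisions per axis and an arbitrary point in each cell, we have found the worst-case error of the GSG up to absolute constants, with the reference point at a vertex or at the centre. Any bound that covers all such sample sets and ignores the number of points must be exponential in the dimension. A polynomial bound needs $n^{(1/2-o(1))n}$ points, and other equal-volume convex partitions into at least $12n$ cells obey the same lower bound.

Several questions remain. We have not treated unequal side lengths or unequal numbers of subdivisions. For other reference points, Proposition 3.4 still applies, but the exact order of the error is open. The constant $1/500$ in Theorem 5.2 has not been optimized, and it would be interesting to find the best exponent over all equal-volume convex partitions of a ball.
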